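\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\Prob}{{\mathbb P}}
\newcommand{\one}{\mathbf 1}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\newtheorem{Prop}{Proposition}[section]
\newtheorem{Cor}{Corollary}[section]
\newtheorem{Th}{Theorem}[section]

\begin{document}

\begin{center}
\textbf{\large Parallel runs and probability of large deviation\\
for all convex objectives at once}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study how to merge $K$ independent outputs of an arbitrary stochastic
method in $\R^n$ without function values or subgradients. Fix a factor $t>1$.
We construct a weighted average of the outputs at which, with probability at
least $1-\sigma$, \emph{every} nonnegative convex function is at most $t$ times
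its expectation at a single output. Nothing is assumed about the distribution
of the outputs, and for $n\ge2$ it suffices to take
$K=O(n\ln^7n+n\ln^3n\,\ln\sigma^{-1})$. Any rule with this property needs
$K=\Omega(n\ln(n/\sigma))$ for $\sigma\le1/2$. With far fewer than $n$ outputs,
little can be done even for one unknown objective. If $K\to\infty$ and
$n/K\to\infty$, the minimax probability of exceeding $t$ times the bound on the
expected residual is $(1+o(1))\ln\frac{t}{t-1}\big/\ln K$.
\end{abstract}

\section{Introduction}
Let $Q\subset\R^n$ be convex and compact, and let $f(x,\xi)$ be convex in $x$.
We are interested in the problem
\begin{equation}\label{eq:problem}
f_*=\min_{x\in Q}\left\{f(x):=\E_\xi f(x,\xi)\right\}.
\end{equation}
A random point $X\in Q$ is called an $\e$-solution if $\E f(X)-f_*\le\e$, and an
$(\e,\sigma)$-solution if $\Prob\{f(X)-f_*>\e\}\le\sigma$. Running a method $K$
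times in parallel gives independent copies $X_1,\dots,X_K$ of its output $X$. A
\emph{rule} is a measurable, possibly randomized, map from these points to a
point $\hat x$. It has no access to $f$. The task is to turn the first kind of
guarantee for $X$ into the second kind for $\hat x$.

Nesterov and Vial \cite{NV} raised confidence by repeating a stochastic gradient
method on independent samples. Dvurechensky, Gasnikov and Lagunovskaya
\cite{DGL} showed that it is enough to average $O(\ln\sigma^{-1})$ runs of
Stochastic Mirror Descent, under tail assumptions on the stochastic subgradient.
For an arbitrary method and a smooth strongly convex objective, robust distance
estimation \cite{NY,HS} applies, but loses the condition number in accuracy.
The procedure of \cite{DDXZ} makes this overhead polylogarithmic by calling the
method on a sequence of modified problems. Mean estimators for general norms
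\cite{LM} need to know the norm. Each of these results uses information about
the method or about the objective.

Our goal is to use neither, and to serve all objectives with the same point. If
the law of $X$ were known, Jensen's inequality would tell us to return $\E X$.
We ask how many runs are needed for a sample version of this inequality, with a
fixed factor $t>1$:
\begin{equation}\label{eq:J}
g(\hat x)\le t\,\E g(X)\qquad\text{for all Borel convex } g:\R^n\to[0,+\infty].
\end{equation}
The choice $g=f-f_*$ covers \eqref{eq:problem}. The same event covers infinitely
many criteria and constraints, the distance to a solution in every norm, and
objectives chosen after the runs have been inspected. We prove that the number
of runs needed for \eqref{eq:J} is $n\ln\sigma^{-1}$, up to powers of $\ln n$
(Theorems \ref{th:main} and \ref{th:lower}). We also find the exact asymptotics
of the best confidence for a single objective when $1\ll K\ll n$ (Theorem
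\ref{th:few}).

Our approach is to reduce the weight of the outputs that lie outside a few
ellipsoids, and then to average. The result lies, with high probability, in a
zonoid trimmed region \cite{KM} of the unknown law. For a fixed finite set of
points, weights of this kind are known: they cap the leverage scores
\cite[Lemma 1]{CLM}, and they are close to M-estimators of scatter \cite{Mar}.
Related weighted means were used to compute centerpoints in \cite{Che,DD}. The
difficulty is to make weights fitted to a sample of nearly linear size valid
for the law itself. The passage from sample to law in \cite[Theorem 1(b)]{DD}
uses uniform convergence over halfspaces and $O(n^2\ln n)$ points. We show
instead that the fitted weights are wrong only in a small part of the
directions, and that a fresh sample repairs most of those. Repeating this step
removes them all, with no dependence on moments or condition numbers. The
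analysis borrows the ideas of spectral sparsification \cite{SS} and sample
compression \cite{LW}.

\section{Truncation by ellipsoids}
This section describes the truncation step and shows how well it can be learned
from a sample. We work in $\R^m$, $m\ge2$. All laws in this section have bounded
support, $\nu[\cdot]$ is the integral with respect to $\nu$, and $C$ denotes
absolute constants.

For a matrix $S\succeq0$ with pseudoinverse $S^+$, put
\[
\omega_S(z)=\max\{s\in[0,1]:\ s\,zz^\top\preceq S\},\qquad
F_\nu(S)=\nu[\omega_S(z)zz^\top].
\]
Thus $\omega_S(z)=1/\max\{1,z^\top S^+z\}$ on the range of $S$, and
$\omega_S(z)=0$ elsewhere. Both $\omega_S$ and $F_\nu(S)$ are nondecreasing in
$S$ and continuous along decreasing sequences of matrices. Moreover,
\begin{equation}\label{eq:hom}
F_\nu(cS)\succeq cF_\nu(S)\quad(0<c\le1),\qquad
F_\nu(cS)\preceq cF_\nu(S)\quad(c\ge1).
\end{equation}
Write $S^{+/2}=(S^+)^{1/2}$, $u_S(z)=\omega_S(z)^{1/2}S^{+/2}z$ and
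$U_S(z)=u_S(z)u_S(z)^\top$, so that $\|u_S(z)\|\le1$. For a symmetric $Y$ whose
range lies in that of $S$, define
\[
[Y]_S=\tr\big(S^{+/2}YS^{+/2}\big)_+=\max\{\tr(ZY):\ 0\preceq Z\preceq S^+\},
\]
where $\tr(\cdot)_+$ is the sum of the positive eigenvalues. This quantity is
nondecreasing in $Y$. If $S'\preceq cS$ and the two ranges coincide, then
$[Y]_S\le c[Y]_{S'}$.

We use three known facts.
\begin{itemize}
\item[(F1)] Matrix Bernstein inequality \cite[Theorem 1.4]{Tr}. Let
$V_1,\dots,V_N$ be i.i.d.\ positive semidefinite $m\times m$ matrices with
$\|V_i\|\le b$ and $\|\E V_i\|\le\lambda$. For $0<\Delta\le1$,
\[
\Prob\Big\{\Big\|\frac1N\sum_iV_i-\E V_1\Big\|>\Delta\lambda\Big\}
\le2m\exp\Big(-\frac{N\Delta^2\lambda}{3b}\Big).
\]
\item[(F2)] For fixed symmetric $H,A_i$ and independent uniform signs $r_i$, one
has $\E\tr\exp(H+\sum_ir_iA_i)\le\tr\exp(H+\frac12\sum_iA_i^2)$
\cite[Corollary 3.3 and Lemma 4.3]{Tr}.
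\item[(F3)] Any $M$ real polynomials of degree at most $D$ in $q$ variables have
at most $(CDM)^q$ sign patterns in $\{-,0,+\}^M$ \cite{War,PR}.
\end{itemize}

The first proposition defines the truncation. Its part a) is a version of
\cite[Lemma 1]{CLM}. Part b) says that little mass is truncated if only a few
directions are deficient.

\begin{Prop}\label{pr:cap}
For every law $\nu$ and $\lambda>0$ there is a greatest matrix
$S=S(\nu,\lambda)\succeq0$ with $\lambda S\preceq F_\nu(S)$, and it satisfies
$\lambda S=F_\nu(S)$. Put $\Sigma=\nu[zz^\top]$ and
$\ell(\nu,\lambda)=\lambda^{-1}\nu\{\omega_S<1\}$. Then
\begin{itemize}
\item[a)] $\ell(\nu,\lambda)\le m$;
\item[b)] if $zz^\top\preceq H$ holds $\nu$-a.s.\ and $\mu>\lambda$, then
$(\mu-\lambda)\,\ell(\nu,\lambda)\le[\mu H-\Sigma]_H$.
\end{itemize}
\end{Prop}

\begin{proof}
For $\delta\ge0$, iterate the map $S\mapsto(F_\nu(S)+\delta I)/\lambda$ starting
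from $(\Sigma+\delta I)/\lambda$. The iterates decrease to a fixed point
$S^\delta$. By induction they dominate every $S\succeq0$ with
$\lambda S\preceq F_\nu(S)+\delta I$. This proves the first claim, with $S=S^0$.
As $\delta\downarrow0$, the matrices $S^\delta\succeq S^0$ decrease, and their
limit is a fixed point for $\delta=0$. So the limit is $S^0$, and the sets
$R_\delta=\{\omega_{S^\delta}<1\}$ increase to $R=\{\omega_{S^0}<1\}$.

For $\delta>0$ write $\lambda S^\delta=A+B$, where
$A=\delta I+\nu[zz^\top\one_{R_\delta^c}]$ and
$B=\nu[\omega_{S^\delta}zz^\top\one_{R_\delta}]$. On $R_\delta$ we have
$\omega_{S^\delta}(z)\,z^\top(S^\delta)^{-1}z=1$, whence
\[
\nu(R_\delta)/\lambda=\tr\big((A+B)^{-1}B\big)=m-\tr\big((A+B)^{-1}A\big).
\]
This expression is nondecreasing in $B$. Replacing $B$ by
$\nu[zz^\top\one_{R_\delta}]$ turns $A+B$ into $\Sigma+\delta I$. Since $z$ lies
a.s.\ in the range of $\Sigma$, letting $\delta\downarrow0$ gives
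\begin{equation}\label{eq:lev}
\nu(R)/\lambda\le\nu[\one_R\,z^\top\Sigma^+z].
\end{equation}
The right side is at most $\tr(\Sigma^+\Sigma)\le m$, which proves a).

For b), restrict to the range of $H$ and change coordinates so that $H=I$. This
preserves the right side of \eqref{eq:lev} and makes $\|z\|\le1$. Obtain $\Psi$
from $\Sigma$ by replacing each positive eigenvalue $s$ by $(1/s-1/\mu)_+$. Then
$\Sigma^+\preceq I/\mu+\Psi$, so the right side of \eqref{eq:lev} is at most
\[
\nu(R)/\mu+\tr(\Psi\Sigma)\le\nu(R)/\mu+\tr(I-\Sigma/\mu)_+ .
\]
It remains to multiply by $\mu$ and rearrange.
\end{proof}

From now on $z_1,\dots,z_N$ are i.i.d.\ with law $\nu$, their empirical law is
$\nu_N$, and $N\ge m$. We compare $F_{\nu_N}(S)$ with $F_\nu(S)$ for all matrices
$S$ that differ from a fixed one by a few sample points. The coefficients of
these points may be of any size.

\begin{Prop}\label{pr:unif}
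Fix $S_0\succeq0$, an integer $q\ge1$ and $\Delta,\sigma\in(0,1)$. Let
$\mathcal S$ consist of the matrices $S_0+\sum_{i\in J}s_iz_iz_i^\top$ with
$J\subset\{1,\dots,N\}$, $|J|\le q$ and $s_i>0$. With probability at least
$1-\sigma$, all $S\in\mathcal S$ satisfy
\begin{equation}\label{eq:unif}
\Big[(1-\Delta)F_{\nu_N}(S)-(1+\Delta)F_\nu(S)-\frac{\ln m}{\Delta N}S\Big]_S
\le\frac{Cq\ln N+\ln\sigma^{-1}}{\Delta N}.
\end{equation}
\end{Prop}

\begin{proof}
The function $\Phi(Y)=\exp\tr(\Delta Y-(\ln m)I)_+$ is convex. By Markov's
inequality it suffices to show that
\begin{equation}\label{eq:mgf}
\E\sup_{S\in\mathcal S}\Phi\Big((1-\Delta)\sum_iU_S(z_i)
-(1+\Delta)N\nu[U_S]\Big)\le N^{Cq}.
\end{equation}
For a fixed $J$ the expression is continuous in $(s_i)$, so the supremum is
measurable.

\emph{Symmetrization.} Take an independent sample $z_{N+1},\dots,z_{2N}$, and
define $\mathcal S'\supset\mathcal S$ in the same way from all $2N$ points. By
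Jensen's inequality, replacing $N\nu[U_S]$ by $\sum_iU_S(z_{N+i})$ and
$\mathcal S$ by $\mathcal S'$ can only increase the left side of
\eqref{eq:mgf}. The class $\mathcal S'$ is invariant under the swaps
$z_i\leftrightarrow z_{N+i}$. So it suffices to bound
$\E\sup_{S\in\mathcal S'}\Phi(Y_S)$, where
\[
Y_S=\sum_{i=1}^Nr_i(U_i-U_{N+i})-\Delta\sum_{i=1}^{2N}U_i,\qquad U_i=U_S(z_i),
\]
and the $r_i$ are independent uniform signs. We condition on the $2N$ points.

\emph{One matrix.} Let $\Gamma(Y)$ be the standard action of a symmetric matrix
$Y$ on the exterior algebra of $\R^m$,
\[
\Gamma(Y)(y_1\wedge\dots\wedge y_k)
=\sum_jy_1\wedge\dots\wedge Yy_j\wedge\dots\wedge y_k .
\]
The operator $\Gamma(Y)$ is symmetric and linear in $Y$. Its eigenvalues are the
$2^m$ subset sums of the eigenvalues of $Y$. Therefore
$0\preceq\Gamma(U_i)\preceq I$, and
$\tr\exp\Gamma(Y)=\det(I+e^Y)\ge\exp\tr(Y)_+$. For
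$A_i=\Delta\Gamma(U_i-U_{N+i})$ we have
\[
\tfrac12A_i^2\preceq\Delta^2\big(\Gamma(U_i)^2+\Gamma(U_{N+i})^2\big)
\preceq\Delta^2\Gamma(U_i+U_{N+i}).
\]
By (F2) and monotonicity of the trace exponential, each fixed $S$ satisfies
\begin{equation}\label{eq:one}
\E_r\Phi(Y_S)\le\E_r\tr\exp\Gamma\big(\Delta Y_S-(\ln m)I\big)
\le\tr\exp\Gamma\big(-(\ln m)I\big)=(1+1/m)^m\le e.
\end{equation}

\emph{Discretization.} Let $G$ be the Gram matrix of
$u_S(z_1),\dots,u_S(z_{2N})$. We have $Y_S=\sum_{i\le2N}c_iU_i$, where
$|c_i|\le2$ and the $c_i$ do not depend on $S$. The value $\Phi(Y_S)$ depends
only on the nonzero eigenvalues of $Y_S$, which are those of
$G^{1/2}\operatorname{diag}(c)G^{1/2}$. Suppose that two such Gram matrices
differ entrywise by at most $\gamma=(16N^2)^{-2}$. Their square roots have norm
at most $\sqrt{2N}$ and differ in norm by at most $\sqrt{2N\gamma}$. Each of the
$2N$ eigenvalues then changes by at most $8N\sqrt\gamma$, and $\ln\Phi$ changes
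by at most $1$, whatever the signs are.

Fix $J$, in one of at most $(2N+1)^q$ ways. The range $V$ of $S$ does not depend
on $s=(s_i)_{i\in J}$. If $z_i$ or $z_j$ is outside $V$, then $G_{ij}=0$.
Otherwise
\[
G_{ij}=\frac{p_{ij}(s)}
{\sqrt{\max\{p(s),p_{ii}(s)\}\max\{p(s),p_{jj}(s)\}}},
\]
where $p(s)=\det(S|_V)>0$ and $p_{ij}(s)=p(s)z_i^\top S^+z_j$ are polynomials of
degree at most $m\le N$. Every $G_{ij}$ is determined up to $\gamma$ by the signs
of the polynomials
\[
p_{ii}-p,\qquad p_{ij},\qquad p_{ij}^2-(k\gamma)^2ab\quad
\big(a\in\{p,p_{ii}\},\ b\in\{p,p_{jj}\},\ k=0,1,\dots,1/\gamma\big).
\]
There are at most $N^C$ of them. By (F3), $\mathcal S'$ splits into at most
$N^{Cq}$ classes, independent of the $r_i$, on each of which $\Phi(Y_S)$ varies
by a factor of at most $e$. Summing \eqref{eq:one} over representatives of the
classes proves \eqref{eq:mgf}.
\end{proof}

We can now show that truncation fitted to a sample reduces $\ell$ by a
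prescribed factor, at the price of a slightly smaller $\lambda$.

\begin{Prop}\label{pr:step}
Let $0<\Delta\le1/18$, $\sigma\in(0,1)$, $1\le d'\le d$ and
$\ell(\nu,\lambda)\le d$. Suppose that, for a large enough absolute constant $C$,
\begin{equation}\label{eq:N}
\lambda N\ge C\Big(\frac{d}{d'}\,\frac{\ln m\,\ln N}{\Delta^4}
+\frac{\ln(m/\sigma)}{\Delta^2}\Big).
\end{equation}
Put $\hat S=S(\nu_N,(1-\Delta)\lambda)$ and $\lambda'=(1-9\Delta)\lambda$. Let
$\nu'$ be the image of $\nu$ under $z\mapsto\omega_{\hat S}(z)^{1/2}z$. With
probability at least $1-\sigma$, the following hold:
\begin{itemize}
\item[a)] $\nu\{\omega_{\hat S}<1\}\le\lambda d$;
\item[b)] $\ell(\nu',\lambda')\le d'$;
\item[c)] if $d'=1$, then $\lambda'yy^\top\preceq\nu'[zz^\top]$ for
$\nu'$-almost every $y$.
\end{itemize}
\end{Prop}

\begin{proof}
Let $S_*=S(\nu,\lambda)$, $R=\{\omega_{S_*}<1\}$ and
$\Sigma_0=\nu[zz^\top\one_{R^c}]$. These objects are not random, and
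$\nu(R)\le\lambda d$. Apply (F1) to $U_{S_*}(z_i)$ and to
$U_{S_*}(z_i)\one_{R^c}(z_i)$, whose expectations have norm at most $\lambda$.
Apply its scalar case to $\one_R(z_i)$. By \eqref{eq:N}, with probability at
least $1-\sigma/2$,
\begin{equation}\label{eq:good}
F_{\nu_N}(S_*)\succeq(1-\Delta)\lambda S_*,\qquad
\pm\big(\nu_N[zz^\top\one_{R^c}]-\Sigma_0\big)\preceq\Delta\lambda S_*,\qquad
\nu_N(R)\le2\lambda d.
\end{equation}
Also apply Proposition \ref{pr:unif} with $S_0=\Sigma_0/\lambda$,
$q=\lceil7d\Delta^{-2}\ln(2m)\rceil$ and failure probability $\sigma/2$. Fix a
sample for which both conclusions hold.

By \eqref{eq:good} and maximality, $\hat S\succeq S_*$. Hence
$\omega_{\hat S}=1$ outside $R$. This proves a) and gives
\begin{equation}\label{eq:split}
(1-\Delta)\lambda\hat S=\nu_N[zz^\top\one_{R^c}]+B,\qquad
B=\nu_N[\omega_{\hat S}zz^\top\one_R]\preceq\lambda\hat S.
\end{equation}

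Next we sparsify $B$. If $\nu_N(R)>0$, draw $q$ indices independently and
uniformly from $\{i:z_i\in R\}$. The matrices $\nu_N(R)U_{\hat S}(z_i)$ have norm
at most $2\lambda d$. Their mean $\hat S^{+/2}B\hat S^{+/2}$ has norm at most
$\lambda$. For our $q$, the bound in (F1) is less than $1$. So some nonnegative
combination $B'$ of at most $q$ matrices $z_iz_i^\top$ satisfies
$\pm(B'-B)\preceq\Delta\lambda\hat S$. If $\nu_N(R)=0$, take $B'=0$. The matrix
$S'=(\Sigma_0+B')/\lambda$ belongs to $\mathcal S$, and \eqref{eq:good} and
\eqref{eq:split} give
\[
(1-3\Delta)\hat S\preceq S'\preceq(1+\Delta)\hat S.
\]
By \eqref{eq:hom} and \eqref{eq:N},
\[
F_{\nu_N}(S')\succeq(1-3\Delta)(1-\Delta)\lambda\hat S,\qquad
F_\nu(S')\preceq(1+\Delta)F_\nu(\hat S),\qquad
\frac{\ln m}{\Delta N}S'\preceq\Delta\lambda\hat S.
\]
Put $\mu=(1-8\Delta)\lambda$. For $S=S'$, the matrix inside the brackets in
\eqref{eq:unif} dominates
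\[
(1-6\Delta)\lambda\hat S-(1+\Delta)^2F_\nu(\hat S)
\succeq(1+\Delta)^2\big(\mu\hat S-F_\nu(\hat S)\big).
\]
Since $[\,\cdot\,]_{\hat S}\le(1+\Delta)[\,\cdot\,]_{S'}$, we conclude from
\eqref{eq:unif} and \eqref{eq:N} that
\begin{equation}\label{eq:def}
\big[\mu\hat S-F_\nu(\hat S)\big]_{\hat S}
\le\frac{Cq\ln N+\ln(2/\sigma)}{\Delta N}\le\Delta\lambda d'.
\end{equation}

Under $\nu'$ we have $zz^\top\preceq\hat S$ a.s., and
$\nu'[zz^\top]=F_\nu(\hat S)$. As $\mu-\lambda'=\Delta\lambda$, Proposition
\ref{pr:cap}\,b) gives b). If $d'=1$, then \eqref{eq:def} implies
$F_\nu(\hat S)\succeq(\mu-\Delta\lambda)\hat S=\lambda'\hat S$, which gives c).
\end{proof}

Property c) is useful because, under it, a sample mean is the exact mean of a
slightly reweighted law. A related balancing argument for finite samples appears
in \cite[Section 6]{DD}.

\begin{Prop}\label{pr:avg}
Let $\lambda,\eta\in(0,1]$, and suppose that
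$\lambda zz^\top\preceq\Sigma:=\nu[zz^\top]$ holds $\nu$-a.s. With probability at
least $1-4\eta^{-1}\lambda^{-2}\exp(-N\lambda\eta^2/4)$, there is a Borel
function $\psi$ with $|\psi-1|\le2\eta$ $\nu$-a.s.\ and
$\nu_N[z]=\nu[\psi(z)z]$.
\end{Prop}

\begin{proof}
Put $b=\nu_N[z]-\nu[z]$ and $h(y)=y^\top\Sigma^+b$, so that $b=\nu[h(z)z]$. For
$y,z$ in the support of $\nu$, we have $|y^\top\Sigma^+z|\le1/\lambda$ and
$\nu[(y^\top\Sigma^+z)^2]=y^\top\Sigma^+y\le1/\lambda$. Thus
$|h(y)|\le2/\lambda$, and the scalar Bernstein inequality gives
$\Prob\{|h(y)|>\eta\}\le2\exp(-N\lambda\eta^2/4)$. By Fubini's theorem and
Markov's inequality, $\nu\{|h|>\eta\}\le\eta\lambda^2/2$ with the stated
probability.

On this event put $b'=\nu[h(z)\one_{\{|h|>\eta\}}z]$ and
$h'(y)=y^\top\Sigma^+b'$. Then $b'=\nu[h'(z)z]$, and on the support of $\nu$ we
have $|h'|\le2\lambda^{-2}\nu\{|h|>\eta\}\le\eta$. Take
$\psi=1+h\one_{\{|h|\le\eta\}}+h'$.
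\end{proof}

\section{Parallelization and simultaneous bounds for probability of large deviation}
We begin with the two natural approaches to \eqref{eq:J}. After that we describe
our rule and prove the main theorem.

The plain average fails already for $g(x)=|x|$ on the line. Let $X=2tK$ with
probability $1/(2tK)$, and $X=0$ otherwise. Then $\E g(X)=1$, but for every $K$
the average exceeds $t$ with probability at least $1-e^{-1/(2t)}$. Uniform
convergence over halfspaces meets a different obstacle. For an atomless law on
the curve $(s,s^2,\dots,s^n)$, any $\lfloor n/2\rfloor$ sample points lie in a
closed halfspace of probability zero. This approach therefore resolves
probabilities only down to order $n/K$. For laws on the vertices of a simplex,
probabilities of order $1/n$ matter, and resolving them in this way takes $K$ of
order $n^2$.

Put $m=n+1$ and $z(x)=(x,1)\in\R^m$. Given $t>1$, fix $\eta\in(0,1/4]$ such that
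$t':=(1+2\eta)/(1-2\eta)^2<t$. Choose an integer $1\le T\le\log_2m$ and set
\[
\Delta=\frac1{18T},\qquad\lambda_j=(1-9\Delta)^j\frac{\eta}{m},\qquad
N=\Big\lfloor\frac K{T+1}\Big\rfloor.
\]
Form $T+1$ disjoint batches of $N$ outputs, and let $w_0\equiv1$. For
$j=1,\dots,T$, let $\hat\nu_j$ be the empirical law of the vectors
$w_{j-1}(X_i)z(X_i)$ in batch $j$, and put
\begin{equation}\label{eq:w}
S_j=S\big(\hat\nu_j,(1-\Delta)\lambda_{j-1}\big),\qquad
w_j(x)=w_{j-1}(x)\,\omega_{S_j}\big(w_{j-1}(x)z(x)\big)^{1/2}.
\end{equation}
The rule returns the weighted average of the last batch,
\begin{equation}\label{eq:rule}
\hat x=\frac{\sum_iw_T(X_i)X_i}{\sum_iw_T(X_i)},
\end{equation}
or $X_1$ if the denominator vanishes. It is deterministic and affine equivariant,
and it does not use $\sigma$. Each $S_j$ solves a semidefinite program: for an
empirical law $\nu_N$, the matrix $S(\nu_N,\lambda)$ maximizes $\tr S$ subject to
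$0\le a_i\le1$, $a_iz_iz_i^\top\preceq S$ and
$\lambda S\preceq N^{-1}\sum_ia_iz_iz_i^\top$.

\begin{Th}\label{th:main}
For every $t>1$ there is a constant $C_t$ with the following property. Let
$X_1,\dots,X_K$ be independent copies of an arbitrary random vector $X\in\R^n$.
Let $m=n+1$ and $\sigma\in(0,1)$, let $1\le T\le\log_2m$ be an integer, and
suppose that
\begin{equation}\label{eq:K}
K\ge C_t\,m\big(T^5m^{1/T}\ln^2m+T^3\ln\sigma^{-1}\big).
\end{equation}
Then, with probability at least $1-\sigma$, the point \eqref{eq:rule} satisfies
$g(\hat x)\le t\,\E g(X)$ simultaneously for all Borel convex
$g:\R^n\to[0,+\infty]$. For $T=\lfloor\log_2m\rfloor$, the right side of
\eqref{eq:K} is $O_t(m\ln^7m+m\ln^3m\,\ln\sigma^{-1})$.
\end{Th}

\begin{proof}
Let $P$ be the law of $X$, and assume first that its support is bounded. Let
$\nu^{(j)}$ be the image of $P$ under $x\mapsto w_j(x)z(x)$, and put
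$d_j=m^{1-j/T}$. By Proposition \ref{pr:cap}\,a),
$\ell(\nu^{(0)},\lambda_0)\le d_0$.

For $j=1,\dots,T$ in turn, condition on the earlier batches and apply
Proposition \ref{pr:step} to $\nu^{(j-1)}$, with $\lambda=\lambda_{j-1}$,
$d=d_{j-1}$, $d'=d_j$ and failure probability $\sigma/(2T)$. Part b) of one step
supplies the hypothesis of the next. Since $\lambda_j\ge\eta/(2m)$ for $j\le T$,
condition \eqref{eq:N} holds provided that
\[
N\ge C\eta^{-1}m\big(T^4m^{1/T}\ln m\,\ln N+T^2\ln(2Tm/\sigma)\big).
\]
This follows from \eqref{eq:K} for large $C_t$, because $(\ln N)/N$ decreases
for $N\ge3$ and $T^4m^{1/T}\ln^2m\le m^C$.

With probability at least $1-\sigma/2$, all steps succeed. Then part a) and
$m^{1/T}\ge2$ give
\[
P\{w_T<1\}\le\sum_{j<T}\lambda_jd_j\le2\eta .
\]
Since $d_T=1$, part c) shows that $\nu^{(T)}$ satisfies the hypothesis of
Proposition \ref{pr:avg} with $\lambda=\eta/(2m)$. Apply that proposition to the
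last batch. Its failure probability is at most $\sigma/2$ for large $C_t$. We
obtain a function $\psi$ on $\R^n$ with $|\psi-1|\le2\eta$ $P$-a.s.\ and
\[
\frac1N\sum_iw_T(X_i)\,(X_i,1)=P\big[\psi(x)w_T(x)\,(x,1)\big].
\]
The last coordinate equals $P[\psi w_T]\ge(1-2\eta)^2$. Hence $\hat x$ is the
mean of the law with density $\varphi=\psi w_T/P[\psi w_T]$ with respect to $P$,
and $0\le\varphi\le t'$. For every admissible $g$, Jensen's inequality gives
\[
g(\hat x)\le P[\varphi g]\le t'P[g].
\]

For a general $P$, apply this to $P$ conditioned on a ball $B$ with
$P(B)\ge t'/t$. The rule does not depend on $B$. Given that all outputs lie in
$B$, with probability at least $1-\sigma$ we have
$g(\hat x)\le t'P[g]/P(B)\le tP[g]$ for all $g$. So \eqref{eq:J} holds with
probability at least $(1-\sigma)P(B)^K$. Let $B$ increase to $\R^n$.
\end{proof}

\begin{Cor}\label{cor:opt}
Let $X\in Q$, and let $(f_\theta)_{\theta\in\Theta}$ be any family of Borel convex
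functions on $Q$ with $\E(f_\theta(X)-c_\theta)_+\le\e_\theta$ for some numbers
$c_\theta,\e_\theta$. Under \eqref{eq:K}, the point $\hat x$ lies in $Q$ and,
with probability at least $1-\sigma$,
\[
f_\theta(\hat x)\le c_\theta+t\e_\theta\qquad\text{for all }\theta\in\Theta .
\]
\end{Cor}

\begin{proof}
The point $\hat x$ is a convex combination of the outputs. Apply Theorem
\ref{th:main} to $g=(f_\theta-c_\theta)_+$, extended by $+\infty$ outside $Q$.
\end{proof}

Taking $c_\theta=\inf_Qf_\theta$ treats objectives, and taking $c_\theta=0$
treats constraints $f_\theta\le0$. Neither the rule nor the number of runs
depends on the family.

\section{Lower bounds and the case of few runs}
We first show that Theorem \ref{th:main} is nearly optimal. Then we turn to the
regime where there are far fewer runs than dimensions.

\begin{Th}\label{th:lower}
Let $t>1$, $0<\sigma\le1/2$ and $M=\lfloor(n+1)/2\rfloor$. Suppose that a rule
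with $K\ge1$ inputs achieves \eqref{eq:J} with probability at least $1-\sigma$
for every law on $\R^n$. Then
\[
K\ge\frac{M}{4t\ln(4t)}\ln\frac{M}{16t\sigma}.
\]
In particular, $K\ge c_t\,n\ln(n/\sigma)$ for a constant $c_t>0$.
\end{Th}

\begin{proof}
Arrange $2M$ affinely independent points $v_i$ in $M$ pairs, each of total mass
$1/M$. In every pair, independently and uniformly, choose a \emph{light} point
and give it mass $1/(4tM)$. Let $b_i$ be affine functions with
$b_i(v_j)=\delta_{ij}$ and $\sum_ib_i\equiv1$, and put $W_i=b_i(\hat x)$. With
$g=(b_i)_+$, success implies $W_i\le t\,\Prob\{X=v_i\}$ for all $i$.

Call a pair \emph{marked} if one of its points has $W_i>1/(4M)$. On success,
such a point is not light. The unmarked pairs contribute at most $1/2$ to
$\sum_iW_i=1$, and on success each pair contributes at most $t/M$. So success
requires at least $M/(2t)$ marked pairs. At least $M/(4t)$ of those contain at
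most $4tK/M$ observations each.

Condition on the observations and on $\hat x$. The likelihood factorizes over the
pairs, so the choices of the light points remain independent. In a pair with $k$
observations, either choice has probability at least $\frac12(4t)^{-k}$.
Therefore
\[
e^{-2\sigma}\le1-\sigma\le\exp\Big(-\frac M{8t}(4t)^{-4tK/M}\Big),
\]
which is the first claim. The second follows from it if $M/\sigma\ge(16t)^2$,
and from $K\ge1$ otherwise.
\end{proof}

For fixed $t$, the two bounds differ by at most a power of $\ln m$. If
$\sigma\le\exp(-n^\alpha)$ for a fixed $\alpha>0$, a bounded $T$ in \eqref{eq:K}
shows that the optimal number of runs is $\Theta(n\ln\sigma^{-1})$, with
constants depending on $t$ and $\alpha$.

Now consider a single unknown objective, and let the rule know $Q$ and $\e$.
Define $\sigma_t(n,K)$ as the infimum of the numbers $\sigma$ with the following
property. For every convex compact $Q\subset\R^n$ and $\e>0$, some rule with
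values in $Q$ turns $K$ independent copies of any $\e$-solution of any problem
\eqref{eq:problem} on $Q$ into a $(t\e,\sigma)$-solution. To find this quantity,
we need an identity showing that all weighted averages are equally vulnerable
once all scales are counted.

\begin{Prop}\label{pr:id}
Let $w_1,\dots,w_k\ge0$ have sum $1$, and let $\tau>1$. Put
$\pi_w(p)=\Prob\{\sum_iw_iB_i>\tau p\}$, where the $B_i$ are independent
Bernoulli variables with parameter $p$. Then
\[
\int_0^1\frac{\pi_w(p)}{p(1-p)}\,dp=\ln\frac{\tau}{\tau-1}.
\]
\end{Prop}

\begin{proof}
For $v\in\R^k_+$ with $V=\sum_iv_i<1$, write $v(A)=\sum_{i\in A}v_i$ and
\[
\mathcal J(v)=\sum_{\emptyset\ne A\subset\{1,\dots,k\}}
\int_0^{v(A)}p^{|A|-1}(1-p)^{k-|A|-1}\,dp .
\]
The integral in the statement is $\mathcal J(w/\tau)$. Hurwitz's identity
\cite{Hur} reads
\[
\sum_{A\subset\{1,\dots,l\}}(x+v(A))^{|A|}\;y\,(y+v(A^c))^{|A^c|-1}
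=(x+y+v_1+\dots+v_l)^l ,
\]
where $A^c=\{1,\dots,l\}\setminus A$. For $l=k-1$, $x=v_k$ and $y=1-V$, it says
that $(1-V)\,\partial\mathcal J/\partial v_k=1$. By symmetry the same holds for
each coordinate. Since $\mathcal J(0)=0$, we get $\mathcal J(v)=-\ln(1-V)$.
\end{proof}

\begin{Th}\label{th:few}
Fix $t>1$ and let $H_K=\sum_{k\le K}1/k$. For all $n$ and $K$,
\[
\sigma_t(n,K)\le\frac1{H_K}\ln\frac t{t-1}.
\]
This bound is achieved by averaging the first $k$ outputs, where $k\le K$ is
drawn with probability $1/(kH_K)$. If $K\to\infty$ and $n/K\to\infty$, then
\[
\sigma_t(n,K)=\frac{1+o(1)}{\ln K}\,\ln\frac t{t-1},
\]
and the lower bound holds already for linear objectives on a simplex.
\end{Th}

\begin{proof}
\emph{Upper bound.} Extend $Y_i=(f(X_i)-f_*)/\e$ to an infinite i.i.d.\ sequence,
and let $\bar Y_k$ be the mean of its first $k$ terms. The Sparre Andersen
identity \cite[Section XII.7]{Fel} for the random walk with steps $Y_i-t$ gives
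\[
\sum_{k\ge1}\frac1k\Prob\{\bar Y_k>t\}
=-\ln\Prob\{\bar Y_k\le t\text{ for all }k\}.
\]
The maximal inequality for the nonnegative reverse martingale $\bar Y_k$ (see,
e.g., \cite{RM}) gives $\Prob\{\sup_k\bar Y_k>t\}\le1/t$. So the sum is at most
$\ln\frac t{t-1}$. By convexity, the average of the first $k$ outputs has
residual at most $\e\bar Y_k$, and the bound follows.

\emph{Lower bound.} Fix $\tau>t$ and a small $\delta>0$. Let $\e=1$, and let $Q$
be a simplex whose $2M$ vertices are arranged in $M=\lfloor(n+1)/2\rfloor$ pairs.
We identify points of $Q$ with distributions of mass on the vertices. In every
pair, independently and uniformly, declare one vertex \emph{live} and the other
\emph{dead}. Let $X$ be uniform on the live vertices. Consider a rule whose
failure probability is at most $\sigma$ on all admissible instances.

First let $f$ be linear, equal to $0$ at the live vertices and to $L$ at the dead
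ones. Letting $L\to\infty$ shows that $\hat x$ puts mass on a dead vertex with
probability at most $\sigma$. Given the observations and $\hat x$, any unobserved
vertex is dead with probability at least $1/2$. Hence the event $\mathcal A$ that
$\hat x$ is carried by the observed vertices has probability at least $1-2\sigma$.
On $\mathcal A$, let $w$ be the vector of its weights. It has at most $K$ entries.

Now take $0<p\le1/\tau$. Independently with probability $p$, declare each live
vertex \emph{bad} and raise the value of $f$ there to $t/(\tau p)$. This does not
affect the observations or $\hat x$. If at most $\tau pM/t$ vertices are bad, then
some live vertex is not bad, so $f_*=0$, and $X$ is a $1$-solution. By
Chebyshev's inequality, this condition fails with probability at most $c/(pM)$,
where $c=(\tau/t-1)^{-2}$. If $\hat x$ puts mass greater than $\tau p$ on bad
vertices, then $f(\hat x)>t$. Consequently,
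\[
\sigma\ge\E[\one_{\mathcal A}\,\pi_w(p)]-\frac c{pM}.
\]
Integrate this over $[\delta/K,1/\tau]$ against $dp/(p(1-p))$. The total mass of
this measure is $\ln K+O(1)$, and the last term contributes $O(K/M)=o(1)$. We have
$\pi_w(p)=0$ for $p\ge1/\tau$, and $\pi_w(p)\le Kp$ for all $p$. So the omitted
part of the integral in Proposition \ref{pr:id} is at most $2\delta$, and
\[
\sigma\,(\ln K+O(1))\ge(1-2\sigma)\Big(\ln\frac\tau{\tau-1}-2\delta\Big)-o(1).
\]
Thus $\liminf\sigma_t(n,K)\ln K\ge\ln\frac\tau{\tau-1}-2\delta$. It remains to
let $\delta\downarrow0$ and $\tau\downarrow t$.
\end{proof}

We close with Nesterov's question as it is posed in \cite{DGL}: when can
$\Theta(\ln\sigma^{-1})$ experts working in parallel replace one wise man? Suppose
that nothing is known about the experts except their expected accuracy, and that
a factor $2$ may be lost. By Theorem \ref{th:few}, the smallest committee that
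works in every dimension has $2^{(1+o(1))/\sigma}$ members as $\sigma\to0$. By
Theorem \ref{th:main}, a committee of $n\ln\sigma^{-1}$ members, up to powers of
$\ln n$, is reliable for all convex objectives at once. We have not closed the
gap between $n\ln n$ and $n\ln^7n$ at constant confidence, and we make no claim
about the bit complexity of the semidefinite programs behind \eqref{eq:w}.

\end{document}
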